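\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\K}{\mathsf K}
\newcommand{\dd}{\mathsf d}

\title{Entropy versus spectral gap:\\ optimal rates for covariate shift between Markov kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonparametric regression when the training covariates follow a Markov kernel $P$ and the risk is measured under the invariant distribution of another kernel $Q$. We compare only single transitions from the same state, and determine how far such a one-step shift can accumulate. There is a sharp threshold. Uniformly consistent transfer is possible, however slowly $Q$ mixes, if the entropy of the one-step shift is smaller than the $L^2$ contraction rate of $P$. It is impossible if the entropy is larger. We then give a formula for the optimal exponent with which the source invariant distribution controls the target one, in terms of one-step R\'enyi divergences and the two spectral gaps. The formula is sharp for every prescribed one-step shift. It determines the minimax exponent of H\"older regression for all smoothness levels, dimensions and pairs of sample sizes. The upper bounds are attained by one estimator that knows nothing about the kernels.
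\end{abstract}

\section{Introduction}

In regression under covariate shift, responses $Y_i=f^*(X_i)+\xi_i$ are observed at covariates produced by a source mechanism, while predictions are needed at covariates produced by a different target mechanism. For independent data the attainable rates depend on how well the source distribution covers the target distribution. Coverage has been measured by density ratios \cite{MPW}, transfer exponents \cite{KM}, a bandwidth-dependent similarity measure \cite{PMW} and transfer functions \cite{Z}. Our starting point is the work of Trottner \cite{T}, where source and target covariates are Markov chains with kernels $P$ and $Q$. It shows that, under spectral gap assumptions, the upper bound of \cite{PMW} persists with the invariant distributions $\pi^P,\pi^Q$ in place of the marginals.

A Markov model is specified through its kernel, and that is usually where the shift acts: a control policy is replaced, or a drift changes. The invariant distributions are rarely available. For this reason \cite{T} looks for conditions on the kernels themselves and proposes a kernel transfer exponent. That condition requires a uniformly ergodic source, and it compares all target transitions with a single minorizing measure of $P$. It therefore cannot exploit closeness of $Q$ to $P$. In \cite[Example 5.8]{T}, for instance, the exponent stays above $1$ as $Q\to P$.

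It is more natural to compare $Q(x,\cdot)$ with $P(x,\cdot)$ at the same state $x$. The difficulty is that this comparison deteriorates with time. From $Q\le\kappa P$ one gets $Q^k\le\kappa^kP^k$, whereas $\pi^Q$ appears only as $k\to\infty$. We ask when mixing outweighs this accumulation, and what it then costs in the rate of convergence.

\paragraph{Contribution and organization of the paper}
We describe the one-step shift by a random variable $\Lambda\ge0$ of mean one that dominates all likelihood ratios $\mathrm dQ(x,\cdot)/\mathrm dP(x,\cdot)$ in convex order. Put
\begin{equation}\label{eq:psi}
\K=\E[\Lambda\log\Lambda],\qquad D_\alpha=\frac{\log\E[\Lambda^\alpha]}{\alpha-1},\qquad
\psi(y)=\inf_{\alpha>1}\Big\{D_\alpha+\frac{\alpha}{\alpha-1}\,y\Big\}.
\end{equation}
Let $g_P>0$ and $g_Q\ge0$ be exponential rates of $L^2$ convergence of the two chains. The value $g_Q=0$ imposes no restriction. Section~\ref{sec:model} gives the precise model. We prove three results.

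\begin{enumerate}
\item \emph{A threshold.} If $\K<g_P$, sets of small $\pi^P$-measure have small $\pi^Q$-measure, uniformly over all kernel pairs and state spaces, and source data alone allow uniformly consistent estimation. If $\K>g_P$, both statements fail (Theorems~\ref{thm:threshold} and~\ref{thm:consistency}).

\item \emph{The exact exponent.} Suppose $g_Q>0$ or $\K<g_P$, and set
\begin{equation}\label{eq:theta}
\theta=\inf_{y>2g_Q}\frac{y}{\Psi(y)_+},\qquad \Psi(y)=\psi(y)\wedge2\big(\psi(y)-g_P\big).
\end{equation}
Then $\pi^Q(A)\le C\pi^P(A)^\vartheta$ for all sets $A$ and every $\vartheta<\theta$. This is optimal for every choice of $(\Lambda,g_P,g_Q)$ (Theorem~\ref{thm:exponent}).

\item \emph{Minimax rates.} For $\beta$-H\"older regression on $[0,1]^\dd$, with any $\beta>0$, the worst-case exponent of the squared risk based on source data is $\theta\wedge\frac{2\beta}{2\beta+\dd}$. Theorem~\ref{thm:rates} also gives the exponent for every combination of source and target sample sizes.
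\end{enumerate}

The main step, in Section~\ref{sec:kernels}, bounds the target mass of a small set by the ruin probability of a random walk. The threshold is the condition that this walk drifts downwards, and $\theta$ comes from its exponential moments. Section~\ref{sec:stat} contains the statistical analysis, and Section~\ref{sec:explicit} evaluates \eqref{eq:theta} in examples. The extremal chains are constructed in Appendix~\ref{app:ladder}.

The closest earlier results concern off-policy evaluation. Hu and Wager \cite{HW} and Mehrabi and Wager \cite{MW} balance a bounded one-step ratio against total variation contraction, and \cite{MW} relates these assumptions to polynomial tails of $\mathrm d\pi^Q/\mathrm d\pi^P$. That exponent corresponds to one branch of \eqref{eq:theta}; see Section~\ref{sec:bounded}. We need neither bounded ratios nor uniform ergodicity, and we also account for the mixing of the source. That a small bias can raise stationary probabilities by a power was shown for walks on graphs by Azar et al.\ \cite{ABKLP}. Perturbation results under a spectral gap, such as \cite{NR}, require $P-Q$ to be small in operator norm. Bounds that combine entropy rates with Poincar\'e inequalities, such as \cite{BR}, have an additive error that does not vanish as $\pi^P(A)\to0$, so they do not yield consistency.

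\paragraph{Notation}
We write $a\wedge b$ and $a\vee b$ for minimum and maximum, $a_+=a\vee0$, and $\mu(f)=\int f\,\mathrm d\mu$. For $y>0$ we set $y/0=\infty$ and $y/\infty=0$. All sets and functions are measurable. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on sample sizes or running indices.

\section{Covariate shift regression model}\label{sec:model}

Let $P,Q$ be Markov kernels on a Polish space $\cX$ with invariant distributions $\pi^P,\pi^Q$. Both are irreducible, meaning that every set of positive invariant measure can be reached from every state. We observe $n_P\ge1$ consecutive states of a $P$-chain and $n_Q\ge0$ consecutive states of an independent $Q$-chain. They are pooled as $X_1,\dots,X_n$, with responses $Y_i=f^*(X_i)+\xi_i$.

As in \cite{T}, each chain has a warm start: its initial density with respect to the invariant distribution belongs to $L^{\mathfrak p}$ for some $\mathfrak p>1$. Given the covariates, the $\xi_i$ are independent with $\E[e^{\lambda\xi_i}\mid X]\le e^{\sigma^2\lambda^2/2}$ for all real $\lambda$. The risk is $\E\|\hat f-f^*\|^2_{L^2(\pi^Q)}$.

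With $\Pi^Rf=\pi^R(f)$, we assume that for some $M\ge1$, $g_P>0$ and $g_Q\ge0$,
\begin{equation}\label{eq:gap}
\|R^k-\Pi^R\|_{L^2(\pi^R)\to L^2(\pi^R)}\le Me^{-g_Rk},\qquad k\ge1,\quad R\in\{P,Q\}.
\end{equation}
A positive rate in \eqref{eq:gap} is equivalent to an absolute spectral gap. The chains of \cite{T} are included, since a pseudo spectral gap of at least $\gamma\in(0,1)$ gives \eqref{eq:gap} with $M=2$ and rate $-\frac12\log(1-\gamma)$. If $g_Q=0$ we take $n_Q=0$.

\begin{definition}
A random variable $\Lambda\ge0$ with $\E\Lambda=1$ is an \emph{envelope} of $(P,Q)$ if
\begin{equation}\label{eq:envelope}
Q(x,A)\le cP(x,A)+\E(\Lambda-c)_+\qquad\text{for all }x\in\cX,\ A\subset\cX,\ c\ge0.
\end{equation}
\end{definition}

Equivalently, $\ell_x=\mathrm dQ(x,\cdot)/\mathrm dP(x,\cdot)$ exists and $\int(\ell_x-c)_+\,\mathrm dP(x,\cdot)\le\E(\Lambda-c)_+$ for all $c\ge0$. This is Blackwell's ordering of binary experiments \cite{B}. An envelope exists whenever the $\ell_x$ are uniformly integrable, because the supremum over $x$ of the left side is then itself of the form $\E(\Lambda-c)_+$.

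The basic example is a system driven by innovations whose law changes from $\nu^P$ to $\nu^Q\ll\nu^P$:
\begin{equation}\label{eq:innovation}
R(x,A)=\int S(x,u,A)\,\nu^R(\mathrm du),\qquad R\in\{P,Q\},
\end{equation}
with a common kernel $S$. Here $\mathrm d\nu^Q/\mathrm d\nu^P$, viewed as a random variable under $\nu^P$, is an envelope.

\begin{remark}
The condition of \cite[Definition 5.6]{T} allows singular kernels, so it neither contains nor is contained in ours. Its state-by-state analogue, however, does not guarantee transfer. Let $\cX=[0,1]\cup\{2\}$ and $\gamma\in(0,1)$. Let $\lambda$ be Lebesgue measure on $[0,1]$, and let $\mu$ be a distribution on a null Cantor set $F$ with $\mu(B(x,h))\lesssim h^{1-\gamma}$. Put $P(y,\cdot)=\lambda$ and $Q(y,\cdot)=(\lambda+\mu)/2$ for $y\notin F$, and $P(y,\cdot)=Q(y,\cdot)=(\lambda+\delta_2)/2$ for $y\in F$. Both chains are uniformly ergodic, and $P(y,B(x,h))\gtrsim h^\gamma Q(y,B(x,h))$ for all $x,y\in\cX$ and $h<1$. Yet $\pi^P(\{2\})=0<\pi^Q(\{2\})$.
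\end{remark}

The functions $\psi,\Psi$ in \eqref{eq:psi} and \eqref{eq:theta} are nondecreasing. Since $\psi(y)\ge y$, we have $\theta\le1$. If all $D_\alpha$ are infinite, then $\theta=0$. Otherwise $D_\alpha\downarrow\K$ as $\alpha\downarrow1$, and hence $\psi(0+)=\K$.

\section{From transition kernels to invariant distributions}\label{sec:kernels}

Throughout, $(P,Q)$ satisfies \eqref{eq:gap} and \eqref{eq:envelope}. We study the modulus
\[
\Omega(u)=\sup\{\pi^Q(A):\pi^P(A)\le u\},\qquad u\ge0.
\]
Let $\Lambda_k$ be a product of $k$ independent copies of $\Lambda$, and define
\[
\phi_k(t)=\inf_{c\ge0}\{ct+\E(\Lambda_k-c)_+\},\qquad t_k(v)=\inf\{t\ge0:\phi_k(t)>v\},\quad 0<v<1.
\]
The function $\phi_k$ is nondecreasing with $\phi_k(0+)=0$ and $\phi_k(1)=1$, so $t_k(v)\in(0,1]$. Part (i) of the next lemma is the composition rule familiar from differential privacy \cite{DRS}.

\begin{lemma}\label{lem:compose}
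The following hold for all $k\ge1$.
\begin{enumerate}
\item[(i)] $Q^k(x,A)\le\phi_k(P^k(x,A))$. In particular, $Q^k(x,A)>v$ implies $P^k(x,A)\ge t_k(v)$.
\item[(ii)] $t_k(e^{-ky})\ge e^{-k\psi(y)}$ for $y>0$.
\item[(iii)] If $\K<\infty$, then $\int_0^1\log(1/t_k(v))\,\mathrm dv\le k\K+o(k)$.
\item[(iv)] $\pi^Q\ll\pi^P$, and hence $\Omega(0)=\Omega(0+)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We show $Q^k\one_A\le cP^k\one_A+\E(\Lambda_k-c)_+$ for all $c\ge0$ by induction. The case $k=1$ is \eqref{eq:envelope}. Using the induction hypothesis with $c/\ell_x$, and then the envelope property with $c/\Lambda_k$, we get
\begin{align*}
Q^{k+1}(x,A)-cP^{k+1}(x,A)&=\int(\ell_xQ^k\one_A-cP^k\one_A)\,\mathrm dP(x,\cdot)\\
&\le\int\E(\ell_x\Lambda_k-c)_+\,\mathrm dP(x,\cdot)\le\E(\Lambda_{k+1}-c)_+.
\end{align*}
Where $\ell_x$ or $\Lambda_k$ vanishes, the corresponding inequality is trivial.

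(ii) For $a>0$ and $c=a(\alpha-1)/\alpha$, Young's inequality gives $(r-c)_+\le r^\alpha/(\alpha a^{\alpha-1})$. The choice $a=(\E\Lambda_k^\alpha/t)^{1/\alpha}$ yields $\phi_k(t)\le(e^{kD_\alpha}t)^{1-1/\alpha}$. Invert this and optimize over $\alpha$.

(iii) If $t_k(v)<e^{-r}$, then $v<\phi_k(e^{-r})$. Taking $c=e^{(1-\delta)r}$ with $\delta\in(0,1)$, we obtain
\[
\int_0^1\log\frac1{t_k(v)}\,\mathrm dv\le\int_0^\infty\phi_k(e^{-r})\,\mathrm dr
\le\frac1\delta+\frac{\E[\Lambda_k(\log\Lambda_k)_+]}{1-\delta}\le\frac1\delta+\frac{k\K+1}{1-\delta}.
\]
Since $\delta$ is arbitrary, the claim follows.

(iv) If $\pi^P(A)=0$, invariance provides a state $x$ with $P^k(x,A)=0$ for all $k$. By (i), $Q^k(x,A)=0$ for all $k$. Irreducibility gives $\pi^Q(A)=0$.
\end{proof}

The next lemma is the key step. The target can reach $A$ with appreciable probability only from states where the source has some chance of doing so, and the spectral gap limits the $\pi^P$-measure of those states. Set
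\[
a_k=M^2e^{-2kg_P},\qquad b_k=M^2e^{-2kg_Q},\qquad w_k(v)=\frac1{t_k(v)}\wedge\frac{2a_k}{t_k(v)^2}.
\]

\begin{lemma}\label{lem:recursion}
If $u\le a_k$, then
\begin{equation}\label{eq:rec1}
\Omega(u)\le\int_0^1\Omega(uw_k(v))\,\mathrm dv.
\end{equation}
If in addition $\Omega(u)\le b_k\le1$, then
\begin{equation}\label{eq:rec2}
\Omega(u)\le2\int_0^{b_k}\Omega(uw_k(v))\,\mathrm dv.
\end{equation}
\end{lemma}

\begin{proof}
Let $\pi^P(A)\le u$, $h=P^k\one_A$ and $H=Q^k\one_A$. Invariance gives $\pi^P(h)\le u$, and \eqref{eq:gap} gives $\pi^P(h^2)\le u^2+a_ku\le2a_ku$. By Lemma~\ref{lem:compose}(i) and Markov's inequality for $h$ and $h^2$,
\[
\pi^P(H>v)\le\pi^P(h\ge t_k(v))\le uw_k(v).
\]
Therefore $\pi^Q(H>v)\le\Omega(uw_k(v))$. Since $\pi^Q(A)=\pi^Q(H)=\int_0^1\pi^Q(H>v)\,\mathrm dv$, this proves \eqref{eq:rec1}.

Under the additional assumption, \eqref{eq:gap} for $Q$ gives $\pi^Q(H^2)\le2b_k\pi^Q(A)$. Hence
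\[
\int_{b_k}^1\pi^Q(H>v)\,\mathrm dv=\pi^Q\big((H-b_k)_+\big)\le\frac{\pi^Q(H^2)}{4b_k}\le\frac{\pi^Q(A)}2.
\]
The integral over $(0,b_k)$ thus accounts for at least half of $\pi^Q(A)$, which proves \eqref{eq:rec2}.
\end{proof}

\begin{lemma}\label{lem:ruin}
Let $W\ge0$ satisfy $\E(\log W)_+<\infty$ and $\E\log W<0$. Suppose that $\Omega(u)\le\E\,\Omega(uW)$ for all $u\le u_0$, where $u_0>0$. Then, for independent copies $W_i$ of $W$,
\[
\Omega(u)\le\PP\Big(u\sup_{j\ge0}W_1\cdots W_j>u_0\Big),
\]
and the right side tends to $0$ as $u\downarrow0$. If $\E W^\vartheta<1$ for some $\vartheta>0$, the conditions on $\log W$ hold and $\Omega(u)\le(u/u_0)^\vartheta$.
\end{lemma}

\begin{proof}
Let $U_j=uW_1\cdots W_j$ and $\tau=\inf\{j\ge0:U_j>u_0\}$. The process $\Omega(U_{j\wedge\tau})$ is a submartingale bounded by one. Thus $\Omega(u)\le\PP(\tau<\infty)+\E\,\Omega(U_j)$. By the law of large numbers, $U_j\to0$ almost surely. So the supremum is finite, and $\E\,\Omega(U_j)\to0$ by Lemma~\ref{lem:compose}(iv). The last assertion follows from Jensen's inequality and the maximal inequality for the supermartingale $U_j^\vartheta$.
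\end{proof}

\begin{theorem}\label{thm:threshold}
Fix $\Lambda$ and $g_P>0$, and let $g_Q=0$.
\begin{enumerate}
\item[(i)] If $\K<g_P$, there is a nondecreasing function $\omega$ with values in $[0,1]$ and $\omega(0+)=0$, depending only on $(\Lambda,M,g_P)$, such that $\pi^Q(A)\le\omega(\pi^P(A))$ for all $A$.
\item[(ii)] If $\K>g_P$ and $M$ is sufficiently large, no such function exists.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $W=w_k(V)$ with $V$ uniform on $(0,1)$. By Lemma~\ref{lem:compose}(iii), $(\log W)_+$ is integrable and
\[
\E\log W\le\log(2M^2)-2k(g_P-\K)+o(k).
\]
This is negative for some $k$ depending only on $(\Lambda,M,g_P)$. Part (i) follows from \eqref{eq:rec1} and Lemma~\ref{lem:ruin} with $u_0=a_k$. Part (ii) is Proposition~\ref{prop:ladder}(i).
\end{proof}

A spectral gap of the target yields a polynomial bound even above the threshold. The constant then depends on the overlap $\eta=1-\sup_A|\pi^P(A)-\pi^Q(A)|$, which is positive by Lemma~\ref{lem:compose}(iv).

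\begin{theorem}\label{thm:exponent}
Suppose that $g_Q>0$ or $\K<g_P$, and let $\theta$ be given by \eqref{eq:theta}.
\begin{enumerate}
\item[(i)] If $0<\vartheta<\theta$, then
\begin{equation}\label{eq:holder}
\pi^Q(A)\le C\,\pi^P(A)^\vartheta\qquad\text{for all }A.
\end{equation}
The constant depends only on $(\vartheta,\Lambda,M,g_P,g_Q)$ if $\K<g_P$, and otherwise also on $\eta$.
\item[(ii)] If $\theta<\vartheta\le1$, there is a pair with envelope $\Lambda$, satisfying \eqref{eq:gap} for some $M$, for which \eqref{eq:holder} fails for every $C$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (ii) is Proposition~\ref{prop:ladder}(ii). For (i), Lemma~\ref{lem:compose}(ii) gives
\begin{equation}\label{eq:w}
w_k(e^{-ky})\le2M^2e^{k\Psi(y)},\qquad y>0.
\end{equation}
By the definition of $\theta$ and monotonicity, $\Psi(y)\le(y\vee2g_Q)/\theta$. If $v=e^{-ky}\le b_k$, then $e^{k(y\vee2g_Q)}\le M^2/v$. Consequently
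\[
w_k(v)\one_{\{v\le b_k\}}\le2M^2(M^2/v)^{1/\theta},\qquad0<v<1,
\]
and the $\vartheta$-th power of the right side is integrable.

For fixed $v$, the left side tends to zero as $k\to\infty$. If $g_Q>0$, this is because $b_k\to0$. If $g_Q=0$, it follows from \eqref{eq:w} with $y=k^{-1}\log(1/v)$, since $\Psi(0+)\le2(\K-g_P)<0$. By dominated convergence we can fix $k$ with
\[
\int_0^{b_k\wedge1}w_k(v)^\vartheta\,\mathrm dv<\frac12,
\]
and with $b_k\le1/2$ if $g_Q>0$.

If $g_Q=0$, then $b_k\ge1$. Apply Lemma~\ref{lem:ruin} to \eqref{eq:rec1}, with $u_0=a_k$ and $W=w_k(V)$ for $V$ uniform on $(0,1)$.

If $g_Q>0$, let $V$ be uniform on $(0,1/2)$ and $W=w_k(V)\one_{\{V\le b_k\}}$. Then $\E W^\vartheta<1$, and \eqref{eq:rec2} reads $\Omega(u)\le\E\,\Omega(uW)$. Lemma~\ref{lem:ruin} gives \eqref{eq:holder} with $C=u_0^{-\vartheta}$, for any $u_0\in(0,a_k]$ such that $\Omega(u_0)\le b_k$.

It remains to choose $u_0$. If $\K<g_P$, use Theorem~\ref{thm:threshold}(i). Otherwise choose $j$ with $4b_j/b_k^2\le\eta/2$, and suppose $\pi^Q(A)>b_k$. By Chebyshev's inequality, the set $\{Q^j\one_A>b_k/2\}$ has $\pi^Q$-measure at least $1-\eta/2$, and hence $\pi^P$-measure at least $\eta/2$. Lemma~\ref{lem:compose}(i) then gives
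\[
\pi^P(A)=\pi^P(P^j\one_A)\ge\tfrac\eta2\,t_j(b_k/2).
\]
Any positive $u_0\le a_k$ below this number will do.
\end{proof}

Applying \eqref{eq:holder} to level sets of $\mathrm d\pi^Q/\mathrm d\pi^P$ shows that this density belongs to $L^r(\pi^P)$ for all $r<1/(1-\theta)$. In particular, $\theta>1/2$ verifies from the kernels the square integrability used in \cite{MPW,MW}.

\section{Convergence analysis under covariate shift}\label{sec:stat}

Let $\cF$ be a class of functions $\cX\to[-1,1]$. Assume that for each $\delta_j=2^{-j}$, $j\ge0$, it has a $\delta_j$-net $\cF_j\subset\cF$ in the supremum norm with
\[
\log|\cF_j|\le C_\cF\,\delta_j^{-\rho},
\]
where $\rho>0$. Put $s=2/(2+\rho)$. The unit ball $\mathcal H(\beta)$ of the H\"older space of order $\beta>0$ on $[0,1]^\dd$ has $\rho=\dd/\beta$ \cite[Theorem 2.7.1]{VW}, so that $s=2\beta/(2\beta+\dd)$.

A bound on the $L^2(\pi^P)$ error is too crude to be combined with \eqref{eq:holder}. We need to control the measure of the set where the error exceeds $t$, for all $t$ at once. A guarantee of this type at one prescribed level appears in \cite{ACK}. We use a multiscale minimum distance estimator in the tradition of \cite{N,Y}.

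Let $\mathcal A_j$ consist of the sets $\{f-f'>3\delta_j\}$ with $f,f'\in\cF_j$, and let $N(A)=\#\{i:X_i\in A\}$. With $0/0=0$, define the seminorm
\[
\|r\|_*=\sup_{j\ge0}\max_{A\in\mathcal A_j}\frac{|\sum_{i:X_i\in A}r_i|}{(N(A)\,\delta_j^{-\rho})^{1/2}},\qquad r\in\mathbb R^n.
\]
Let $\hat f$ be the first element of the countable set $\bigcup_j\cF_j$ at which $\|Y-f(X)\|_*$ is within $1$ of its infimum over this set. The estimator depends only on $\cF$ and the pooled data.

\begin{proposition}\label{prop:tail}
For $f^*\in\cF$ there is a random variable $Z\ge1$ with $\E Z\le C$ such that
\[
n_R\,\pi^R\big(|\hat f-f^*|>t\big)\le Zt^{-2-\rho}\qquad\text{for all }t\in(0,2],\ R\in\{P,Q\}.
\]
The constant $C$ depends only on $\rho,C_\cF,\sigma$, the constants in \eqref{eq:gap} and the warm start.
\end{proposition}

\begin{proof}
We have $|\mathcal A_j|\le\exp(2C_\cF\delta_j^{-\rho})$. A union bound, conditional on the covariates, gives
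\[
\PP(\|\xi\|_*^2>z)\le2\sum_{j\ge0}\exp\Big(-\Big(\frac z{2\sigma^2}-2C_\cF\Big)2^{j\rho}\Big).
\]
So $\|\xi\|_*^2$ has an exponential tail.

For $R$ with $n_R\ge1$, choose $k$ with $Me^{-g_Rk}\le1/2$. Let $N_R(A)\le N(A)$ count the visits of the $R$-chain, and set
\[
Z_R=\sup_{j\ge0}\max_{A\in\mathcal A_j}\delta_j^\rho\Big(\frac{n_R\pi^R(A)}{8k}-N_R(A)\Big)_+.
\]
Under stationarity, Lemma~\ref{lem:visits} gives $\PP(Z_R>z)\le\sum_j\exp(-(z-2C_\cF)2^{j\rho})$. All moments of $Z_R$ are thus bounded. H\"older's inequality then bounds $\E Z_R$ under the warm start.

Since $\bigcup_j\cF_j$ is dense in $\cF$, we have $\|Y-\hat f(X)\|_*\le\|\xi\|_*+1$, and so $\|(\hat f-f^*)(X)\|_*\le2\|\xi\|_*+1$. Let $f,f'\in\cF_j$ approximate $\hat f,f^*$ within $\delta_j$. The set $A=\{f-f'>3\delta_j\}$ satisfies
\[
\{\hat f-f^*>5\delta_j\}\subset A\subset\{\hat f-f^*>\delta_j\}.
\]
The second inclusion gives $\delta_jN(A)\le(N(A)\delta_j^{-\rho})^{1/2}(2\|\xi\|_*+1)$. The first then gives
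\[
n_R\pi^R(\hat f-f^*>5\delta_j)\le8k\big(N(A)+Z_R\delta_j^{-\rho}\big)\le8k\big((2\|\xi\|_*+1)^2+Z_R\big)\delta_j^{-2-\rho}.
\]
The same holds for $f^*-\hat f$. To conclude, choose $j$ with $5\delta_j\le t<10\delta_j$.
\end{proof}

By the \emph{Gaussian H\"older model} we mean $\cX=[0,1]^\dd$, $\cF=\mathcal H(\beta)$, stationary chains, and independent $\mathcal N(0,\sigma^2)$ noise with $\sigma>0$.

\begin{theorem}\label{thm:consistency}
In the Gaussian H\"older model with $g_Q=0$ and $n_Q=0$, let
\[
\mathcal R_n(M)=\inf_{\tilde f}\ \sup_{(P,Q)}\ \sup_{f^*\in\mathcal H(\beta)}\E\|\tilde f-f^*\|^2_{L^2(\pi^Q)},
\]
where $(P,Q)$ ranges over the pairs satisfying \eqref{eq:gap} and \eqref{eq:envelope}. If $\K<g_P$, then $\mathcal R_n(M)\to0$ for every $M$. If $\K>g_P$, then $\inf_n\mathcal R_n(M)>0$ for all sufficiently large $M$.
\end{theorem}

\begin{proof}
If $\K<g_P$, Theorem~\ref{thm:threshold} and Proposition~\ref{prop:tail} bound the risk of $\hat f$ by
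\[
\int_0^22t\,\E\,\omega(Zt^{-2-\rho}/n)\,\mathrm dt\le\int_0^22t\,\Big(1\wedge\big(\omega(n^{-1/2})+Ct^{-2-\rho}n^{-1/2}\big)\Big)\,\mathrm dt.
\]
This tends to zero. If $\K>g_P$, apply Lemma~\ref{lem:assouad} to the cube in Proposition~\ref{prop:ladder}(i), choosing the pair so that $n\pi^P(I)\le1$.
\end{proof}

For $\vartheta\in(0,1]$ define
\begin{equation}\label{eq:r}
r_\vartheta(n_P,n_Q)=\sup_{0<\zeta\le1}\zeta^s\min\{1,(n_P\zeta)^{-\vartheta},(n_Q\zeta)^{-1}\}.
\end{equation}
Comparing the break points gives
\[
r_\vartheta(n_P,n_Q)=\begin{cases}
(n_P\vee n_Q)^{-s},&\vartheta\ge s\text{ or }n_Q\ge n_P,\\[2pt]
n_P^{-\frac{\vartheta(1-s)}{1-\vartheta}}\,n_Q^{-\frac{s-\vartheta}{1-\vartheta}},&\vartheta<s,\ n_P^\vartheta\le n_Q\le n_P,\\[2pt]
n_P^{-\vartheta},&\vartheta<s,\ n_Q\le n_P^\vartheta.
\end{cases}
\]

\begin{theorem}\label{thm:rates}
Suppose that $g_Q>0$ or $\K<g_P$.
\begin{enumerate}
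\item[(i)] If $0<\vartheta<\theta$, then for every pair satisfying \eqref{eq:gap} and \eqref{eq:envelope}, and all sample sizes,
\[
\sup_{f^*\in\cF}\E\|\hat f-f^*\|^2_{L^2(\pi^Q)}\le C\,r_\vartheta(n_P,n_Q).
\]
Here $C$ depends only on the quantities named in Theorem~\ref{thm:exponent}(i) and Proposition~\ref{prop:tail}.
\item[(ii)] If $\theta<\vartheta\le1$, there are $c>0$ and a pair with envelope $\Lambda$, satisfying \eqref{eq:gap} for some $M$, such that in the Gaussian H\"older model, for all sample sizes,
\[
\inf_{\tilde f}\sup_{f^*\in\mathcal H(\beta)}\E\|\tilde f-f^*\|^2_{L^2(\pi^Q)}\ge c\,r_\vartheta(n_P,n_Q).
\]
This holds even for estimators that know $P$ and $Q$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Since $r_\vartheta$ is nonincreasing in $\vartheta$, we may increase $\vartheta$ slightly and assume $\vartheta\ne s$. Proposition~\ref{prop:tail} and \eqref{eq:holder} give
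\[
\pi^Q(|\hat f-f^*|>t)\lesssim Z\min\{1,(n_Pt^{2+\rho})^{-\vartheta},(n_Qt^{2+\rho})^{-1}\}.
\]
Multiply by $2t$, integrate over $(0,2]$, and substitute $\zeta=(t/2)^{2+\rho}$. The risk is then at most a constant times
\[
\int_0^1\zeta^s\min\{1,(n_P\zeta)^{-\vartheta},(n_Q\zeta)^{-1}\}\,\frac{\mathrm d\zeta}\zeta.
\]
The function integrated against $\mathrm d\zeta/\zeta$ consists of at most three power functions, with the nonzero exponents $s$, $s-\vartheta$ and $s-1$. The integral of each piece is bounded by a constant times its supremum.

(ii) Take the pair from Proposition~\ref{prop:ladder}(ii), and put $G=q/a^\vartheta>1$. Fix $\zeta\in(0,1]$, let $v$ be the minimum in \eqref{eq:r}, and let $j\ge0$ be the least integer with $a^{\vartheta j}\le v$. Then $a^{\vartheta j}\asymp v$, so
\[
\pi^Q(I_j)\asymp vG^j,\qquad n_P\pi^P(I_j)\lesssim n_Pv^{1/\vartheta}\le1/\zeta,\qquad n_Q\pi^Q(I_j)\lesssim G^j/\zeta.
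\]
By Lemma~\ref{lem:assouad}, the minimax risk is at least a constant times
\[
(j+2)^{-4\beta}G^{(1-s)j}\,v\zeta^s\gtrsim v\zeta^s.
\]
Take the supremum over $\zeta$.
\end{proof}

\begin{remark}
If $\theta>s$, the risk is of order at most $(n_P+n_Q)^{-s}$, the optimal rate for independent data without shift. In the intermediate regime of $r_\vartheta$, the two samples together give a faster rate than either alone. Such product rates were found for particular families of independent designs in \cite{SZ,Z}.

We leave open the boundary case $\K=g_P$ of Theorem~\ref{thm:consistency} and the endpoint $\vartheta=\theta$. The prefactor $M$ in the lower bound depends on $\vartheta$. Thus $\theta$ is optimal given the spectral gaps, but further information, such as reversibility, may improve it.
\end{remark}

\section{Explicit rates}\label{sec:explicit}

\subsection{Bounded one-step ratio}\label{sec:bounded}
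Suppose $Q(x,\cdot)\le\kappa P(x,\cdot)$. This holds in a Markov decision process whenever the target policy is at most $\kappa$ times the source policy. An envelope takes the value $\kappa$ with probability $1/\kappa$ and is zero otherwise. Thus $D_\alpha=\K=\log\kappa$ and $\psi(y)=\K+y$.

The infimum in \eqref{eq:theta} is reached at $y=2g_Q\vee(2g_P-\K)$ if $\K<g_P$, and at $y=2g_Q$ otherwise. Hence
\[
\theta=\begin{cases}
1-\dfrac{\K}{2g_P\vee(2g_Q+\K)},&\K<g_P,\\[10pt]
\dfrac{2g_Q}{2g_Q+\K}\vee\dfrac{g_Q}{2g_Q+\K-g_P},&\K\ge g_P,\ g_Q>0.
\end{cases}
\]
If $Q$ converges uniformly in total variation at rate $e^{-k/t_0}$, interpolation gives \eqref{eq:gap} with $2g_Q=1/t_0$. The term $2g_Q/(2g_Q+\K)$ is then $1/(1+t_0\log\kappa)$, the exponent in \cite{MW}. The other terms reflect the mixing of the source.

Without a target gap the transition is discontinuous. For $\K<g_P$ we have $\theta=1-\K/(2g_P)>1/2$, while for $\K>g_P$ there is no uniformly consistent estimator. If $2\beta\le\dd$, the minimax risk therefore jumps from the unshifted rate $n^{-2\beta/(2\beta+\dd)}$ to a constant as $\log\kappa$ crosses $g_P$.

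For a general envelope, the same computation with $\psi(y)\le D_\alpha+\alpha y/(\alpha-1)$ gives
\begin{equation}\label{eq:simple}
\theta\ge\Big(1-\frac1\alpha\Big)\Big(1-\frac{D_\alpha}{2g_P}\Big)\qquad\text{whenever }D_\alpha<g_P.
\end{equation}

\subsection{Change of drift}
Let $P(x,\cdot)=\mathcal N(F_P(x),\mathrm{Id})$ and $Q(x,\cdot)=\mathcal N(F_Q(x),\mathrm{Id})$ with $\sup_x|F_P(x)-F_Q(x)|\le\delta$. In any dimension, an envelope is $\exp(\delta\xi-\delta^2/2)$ with $\xi$ standard normal. Then $\K=\delta^2/2$, $D_\alpha=\alpha\K$ and $\psi(y)=(\sqrt\K+\sqrt y)^2$. For $g_Q=0$ we find
\[
\theta=\begin{cases}
\big(1-\sqrt{\K/(2g_P)}\big)^2,&\K\le g_P/2,\\[2pt]
\frac12(1-\K/g_P),&g_P/2\le\K<g_P.
\end{cases}
\]
The minimizers satisfy $\psi(y)=2g_P$ and $\psi(y)=g_P^2/\K$, respectively. Here the exponent decreases continuously to zero at the threshold.

\subsection{Beta kernels}
In \cite[Example 5.8]{T}, $R(x,\cdot)$ is the beta distribution with parameters $(1+\gamma_R+x,1)$ on $[0,1]$, where $0\le\gamma_Q<\gamma_P$. For $n_Q=0$ and $\beta\le1$, the kernel transfer exponent gives the rate $n^{-2\beta/(2\beta+2+\gamma_P-\gamma_Q)}$.

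Put $r=(1+\gamma_Q)/(1+\gamma_P)$. The likelihood ratio is decreasing, so checking intervals $[0,h]$ shows that $Q(x,A)\le P(x,A)^r$. Hence $rV^{r-1}$, with $V$ uniform on $(0,1)$, is an envelope. The source has a one-step Doeblin constant of at least $1/2$, so we may take $g_P=\frac12\log2$. As $r\to1$, every $D_\alpha$ tends to zero, and \eqref{eq:simple} gives $\theta\to1$. For each $\beta>0$ and all $r$ close enough to $1$, Theorem~\ref{thm:rates} therefore gives the unshifted rate $n^{-2\beta/(2\beta+1)}$.

\appendix
\section{Kernel pairs attaining the bounds}\label{app:ladder}

The extremal chains run a likelihood ratio test on successive blocks of their own innovations, and climb a ladder whenever the test favours the target. They generalize chains that count consecutive successes, which underlie lower bounds in off-policy evaluation \cite{HW,MW}. Step 1 below is the classical computation of testing exponents; see \cite{HK}.

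\begin{proposition}\label{prop:ladder}
Fix $\Lambda$, $g_P>0$, $g_Q\ge0$ and $\dd\ge1$. The following pairs exist on $[0,1]^\dd$. They are irreducible and aperiodic and have envelope $\Lambda$. On each cube mentioned, their invariant distributions are multiples of Lebesgue measure.
\begin{enumerate}
\item[(i)] If $\K>g_P$, there are a cube $I$ and pairs $(P_T,Q_T)$, $T\in\mathbb N$, such that all $P_T$ satisfy \eqref{eq:gap} with the same $M$, $\pi^{P_T}(I)\to0$, and $\inf_T\pi^{Q_T}(I)>0$.
\item[(ii)] If $\theta<\vartheta\le1$, there are a pair satisfying \eqref{eq:gap} for some $M$, numbers $a,q\in(0,1)$ with $a^\vartheta<q$, and cubes $I_j$ of side $(j+2)^{-2}$, $j\ge0$, such that $\pi^P(I_j)\asymp a^j$ and $\pi^Q(I_j)\asymp q^j$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\nu^P$ be the law of $\Lambda$, and let $\nu^Q(\mathrm du)=u\,\nu^P(\mathrm du)$. For a test $\chi:[0,\infty)\to[0,1]$ put
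\[
p=\E\chi(\Lambda_k),\qquad q=\E[\Lambda_k\chi(\Lambda_k)].
\]
These are its success probabilities when applied to a product of $k$ innovations from $\nu^P$ and $\nu^Q$, respectively.

\emph{Step 1: parameters.} In case (i), choose $g_P<y'<\K$, then $0<z<y'\wedge2(y'-g_P)$, and then an integer $J$ with $Jz>2g_P$. Under $\nu^Q$ the logarithm of an innovation has mean $\K$. By the law of large numbers, a product of $k$ such innovations exceeds $e^{ky'}$ with probability tending to one. For large $k$, a suitable multiple $\chi$ of $\one_{[e^{ky'},\infty)}$ therefore has
\[
q=1-\frac1{2(J+1)},\qquad p\le e^{-ky'}.
\]

In case (ii), set $J=T=\infty$. By \eqref{eq:theta} there is $y>2g_Q$ with $\Psi(y)>y/\vartheta$. Choose finite $z,y'$ and $\delta>0$ such that
\[
y/\vartheta<z<y'\wedge2(y'-g_P),\qquad y'+\delta\le\psi(y).
\]
Cram\'er's theorem states that for arbitrary i.i.d.\ real random variables $S_i$,
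\[
\frac1k\log\PP(S_1+\dots+S_k\ge kc)\longrightarrow-\sup_{\tau\ge0}\{\tau c-\log\E e^{\tau S_1}\};
\]
see \cite{CP}. Apply it to the log-innovations under $\nu^Q$, with $c=y'-y$. For $\tau>0$ the expression in braces is $\tau(y'-y-D_{1+\tau})$. This is at most $\tau y'$, and by the definition of $\psi$ it is at most $y-\tau\delta$. The supremum is thus strictly smaller than $y$. For large $k$, a suitable multiple $\chi$ of $\one_{[e^{k(y'-y)},\infty)}$ therefore has
\[
q=e^{-ky},\qquad p\le e^{-k(y'-y)}q=e^{-ky'}.
\]

In both cases put $a=e^{-kz}$, with $a^\infty=0$, and fix $k$ so large that also
\begin{equation}\label{eq:parameters}
2p/a+a^J\le\tfrac12,\qquad p\sqrt{2/a}+a^{J/2}<e^{-kg_P}.
\end{equation}
In case (ii) we have $a\le a^\vartheta<q$.

\emph{Step 2: the chains.} There is a ground state $o$. The other states are triples $(j,i,r)$ with an integer level $0\le j\le T$, a phase $0\le i<k$, and a running product $r\ge0$, which equals $1$ in phase $0$. At each step an innovation $U\sim\nu^R$ is drawn.
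\begin{itemize}
\item From $(j,i,r)$ with $i<k-1$, move to $(j,i+1,rU)$.
\item From $(j,k-1,r)$, move with probability $\chi(rU)$ to $((j+1)\wedge T,0,1)$. Otherwise move to $(j-J,0,1)$ if $j\ge J$, and to $o$ if $j<J$.
\item From $o$, move to $(j,0,1)$ with probability $\varepsilon e_j$, and otherwise stay.
\end{itemize}
The weights $e_j$ and the small number $\varepsilon>0$ are specified below and are the same for both chains. The pair has the form \eqref{eq:innovation}, so $\Lambda$ is an envelope. The state $o$ is accessible from everywhere and has positive holding probability. Both chains are therefore irreducible and aperiodic.

A full source block, killed at $o$, acts on functions of the level by
\[
B_Pf(j)=p\,f((j+1)\wedge T)+(1-p)f(j-J)\one_{\{j\ge J\}}.
\]
Define $B_Q$ in the same way with $q$ in place of $p$. Set $m^P_j=a^j$ and $e=m^P-m^PB_P$. Since $(m^PB_P)_j\le(2p/a+a^J)a^j$, we have $a^j/2\le e_j\le a^j$.

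The balance equations now show that $\pi^P$ is proportional to $\delta_o+\varepsilon\mathfrak m^P$. Here $\mathfrak m^P$ gives mass $m^P_j$ to each phase of level $j$, and in phase $i$ the coordinate $r$ is distributed as a product of $i$ innovations. Estimating the two shifts in $B_P$ separately and using \eqref{eq:parameters}, we get
\[
\|B_P\|_{\ell^2(m^P)}\le p\sqrt{2/a}+a^{J/2}<e^{-kg_P}.
\]

In case (ii), $\pi^Q$ has the same form with weights $m^Q_j=\sum_{i\le j}e_iq^{j-i}\asymp q^j$. As $m^Q_{j+1}\ge qm^Q_j$, we also have $\|B_Q\|_{\ell^2(m^Q)}\le\sqrt q<e^{-kg_Q}$.

\emph{Step 3: spectral gaps.} Let $R=P$, or let $R=Q$ in case (ii). Write $R_\circ$ for the kernel killed at $o$. It is a contraction on $L^2(\mathfrak m^R)$, because $\mathfrak m^RR_\circ\le\mathfrak m^R$. The operator $R_\circ^{lk}$ preserves phases. On phase $i$ it factors as $R_\circ^{k-i}B_R^{l-1}R_\circ^i$. Hence $\|R_\circ^{lk}\|\le\|B_R\|^{l-1}$.

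Let $\Delta=1-\pi^R(\{o\})$. This is $O(\varepsilon)$ uniformly in $T$, and we may assume $\Delta\le1/2$. By Cauchy--Schwarz, every centred $h$ of $L^2(\pi^R)$-norm at most one satisfies $|h(o)|\le2\sqrt\Delta$. If $f$ is centred with norm one, this applies to all $R^if$. The strong Markov property at the first visit to $o$ then gives $|R^{lk}f-R_\circ^{lk}f|\le2\sqrt\Delta$. Thus
\[
\|R^{lk}-\Pi^R\|\le\|B_R\|^{l-1}+2\sqrt\Delta.
\]
Choose first $l$ large and then $\varepsilon$ small, both independently of $T$, so that the right side is at most $e^{-lkg_R}$. Submultiplicativity gives \eqref{eq:gap} with $M=e^{lk(g_P\vee g_Q)}$.

\emph{Step 4: invariant masses.} In case (ii), the states $(j,0,1)$ have masses of order $a^j$ and $q^j$, as required.

In case (i), $(T,0,1)$ has source mass at most $\varepsilon a^T\to0$. Since $T$ is finite, the target chain reaches $o$ in bounded expected time and so has an invariant distribution. Let $\mu_j=\pi^Q(\{(j,0,1)\})$, which is also the mass of every other phase of level $j$. Assign level $0$ to $o$. A target block changes the level on average by at least $q-(1-q)J=1/2$ below level $T$, and by at least $-1/2$ at level $T$. Steps from $o$ do not decrease it. In stationarity the mean change is zero, so $\mu_T\ge\sum_{j<T}\mu_j$.

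Moreover $\mu_0\ge\varepsilon\pi^Q(\{o\})/2$ and $\pi^Q(\{o\})+k\sum_j\mu_j=1$. Together these give $\mu_T\ge(4/\varepsilon+2k)^{-1}$, uniformly in $T$.

\emph{Step 5: embedding.} Choose disjoint cubes of sides $(j+2)^{-2}$ in $[0,1]^\dd$; their sides sum to less than one. Assign one cube to each state $(j,0,1)$. In case (ii) use the natural order, and in case (i) give the largest cube to level $T$. Whenever the chain enters such a state, place it at an independent uniform point of the corresponding cube. Map the remaining states into the complement by a Borel injection, and let unused points jump to $o$.

The new kernels still have the form \eqref{eq:innovation}. Their powers act by first averaging a function over the cubes and then applying the old powers. Hence \eqref{eq:gap} is preserved.
\end{proof}

\section{Auxiliary results}

The following two estimates are standard. We include proofs for completeness.

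\begin{lemma}\label{lem:visits}
Suppose $\|R^k-\Pi^R\|\le1/2$. The number $N_R(A)$ of visits to $A$ among $n_R$ consecutive states of a stationary $R$-chain satisfies $\E e^{-N_R(A)}\le\exp(-n_R\pi^R(A)/(8k))$.
\end{lemma}

\begin{proof}
Let $E$ be multiplication by $e^{-\one_A}$. Write $f=c+f_0$ with $f_0$ centred, and $h=R^kf=c+h_0$, so that $\|h_0\|\le\|f_0\|/2$. Since $h^2\ge c^2/2-h_0^2$,
\[
\|Eh\|^2\le\|h\|^2-\tfrac12\|\one_Ah\|^2\le c^2\big(1-\tfrac14\pi^R(A)\big)+\tfrac32\|h_0\|^2\le\big(1-\tfrac14\pi^R(A)\big)\|f\|^2.
\]
Retaining only every $k$-th state gives $\E e^{-N_R(A)}\le\langle1,(ER^k)^{\lceil n_R/k\rceil}1\rangle$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:assouad}
In the Gaussian H\"older model, let $I$ be a cube of side $h$ on which $\pi^P$ and $\pi^Q$ are multiples of Lebesgue measure. Then, with $c=c(\beta,\dd,\sigma)>0$,
\[
\inf_{\tilde f}\sup_{f^*\in\mathcal H(\beta)}\E\|\tilde f-f^*\|_{L^2(\pi^Q)}^2\ge c\,h^{2\beta}\pi^Q(I)\big(1+n_P\pi^P(I)+n_Q\pi^Q(I)\big)^{-s}.
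\]
\end{lemma}

\begin{proof}
Put $\bar N=1+n_P\pi^P(I)+n_Q\pi^Q(I)$ and $m=\lceil\bar N^{1/(2\beta+\dd)}\rceil$. Divide $I$ into $m^\dd$ congruent cubes. Inside each, place a rescaled copy of a fixed smooth bump, of height $c_0(h/m)^\beta$. For small $c_0$, the sum of any subset of the bumps belongs to $\mathcal H(\beta)$.

The law of the design does not depend on $f^*$. By stationarity, two hypotheses that differ by one bump $\varphi$ are at Kullback--Leibler divergence
\[
\frac{n_P\pi^P(\varphi^2)+n_Q\pi^Q(\varphi^2)}{2\sigma^2}\le\frac{c_0^2\bar Nm^{-2\beta-\dd}}{2\sigma^2}\le\frac12,
\]
provided $c_0\le\sigma$. By Pinsker's inequality their total variation distance is at most $1/2$. Under the uniform prior on subsets, any decision about the presence of a given bump is therefore wrong with probability at least $1/4$; this is Assouad's argument.

Round $\tilde f$ on each small cube to the nearer alternative in $L^2(\pi^Q)$. Each wrong decision contributes at least $\pi^Q(\varphi^2)/4\asymp(h/m)^{2\beta}m^{-\dd}\pi^Q(I)$ to the loss. Summing over the $m^\dd$ cubes proves the claim.
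\end{proof}

\end{document}
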